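# Global approximability of linearly constrained difference-of-convex problems with symmetric components

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimization of $f_1(x)-f_2(x)+g(y)$ under linear constraints, where the three functions are convex and $f_1,f_2$ are invariant under permutations and sign changes of $x\in\mathbb R^n$. We attach to $f=f_1-f_2$ a decreasing sequence of explicit envelopes $f^{[j]}$. For $x$ in a fixed range of magnitudes, $(2n)^{j+O(1/\varepsilon)}$ convex subproblems suffice to match the optimal value of the problem with $f$ replaced by $f^{[j]}$, up to a tolerance $\varepsilon$ relative to the size of the components. Conversely, if $f$ has a quadratic minorant, improving on $f^{[j]}$ by more than this tolerance near any given point takes $e^{\Omega(\varepsilon^2j)}-O(n)$ oracle calls, even for randomized methods and smooth $g$. For $j$ proportional to $n$, a reduction from 3-SAT produces the same gap. When $f_1$ is the $l_1$ norm and $f$ is a nonnegative penalty independent of the dimension, we find the exact exponents. Reaching a target first met by the $j$th envelope, $j\ge1$, takes $\Theta(n^j)$ oracle calls. Under the strong exponential time hypothesis, the corresponding decision problem with few constraints takes time $n^{j+1\pm o(1)}$.

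**Keywords** Linearly constrained difference-of-convex problems · Global optimization · Majorization · Oracle complexity · Hardness of approximation

## 1 Introduction

This paper concerns the problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $g$ is a proper closed convex function, $A$, $B$, $b$ are given, and

$$f=f_1-f_2\tag{2}$$

for convex functions $f_1,f_2:\mathbb R^n\to\mathbb R$. We assume that $f_1$ and $f_2$ are *symmetric*, that is, invariant under permutations and sign changes of the coordinates. No symmetry is asked of $g$, $A$, $B$ or $b$. The class contains the usual difference-of-convex (DC) regularizers, such as $l_1-l_2$, the trimmed lasso, SCAD, MCP and capped $l_1$, and every difference of two symmetric norms.

Most methods for (1)–(2) are local. Tu, Zhang, Gao and Feng [24] combined the Bregman alternating direction method of multipliers (ADMM) of [22] with extrapolation [26] and a proximal step on the concave part [4]. They proved convergence to a critical point under rank, boundedness and Kurdyka–Łojasiewicz assumptions, and both of their applications have symmetric components. Later work on DC programs reaches stronger stationary points; see, for example, [11]. As is pointed out in [24], DC methods may miss the true minimizer, and these results do not say how far the returned value is from the minimum.

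Less is known about the global problem. Exact $l_1-l_2$ minimization is NP-hard [18]. Problems with separable concave penalties are hard even to approximate [9], and so is maximization of the $l_2/l_1$ ratio over a subspace [6]. Cutting-plane methods solve general DC programs globally, with bounds that are exponential in an effective dimension [19]. These results leave a basic question open: for a given DC regularizer, what objective value can be guaranteed with a given amount of work?

We answer it through one formula. Let $S_k(x)$ be the sum of the $k$ largest absolute values of the entries of $x$, and put

$$f^{[j]}(z)=\max\{f(x):\ S_k(x)\le S_k(z)\text{ for all }k,\text{ with equality for }k\le j\}.\tag{3}$$

Then $f^{[0]}\ge f^{[1]}\ge\dots\ge f^{[n]}=f$. Normalize $f_1(0)=f_2(0)=0$, and measure tolerances by $\varepsilon\omega(z)$, where $\omega(z)=f_1(2z)+f_2(2z)$. Our results are as follows.

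- For every symmetric pair, $(2n)^{j+O(1/\varepsilon)}\log(2\Delta/r)$ convex subproblems give a value at most $f^{[j]}(z)+g(y)+\varepsilon\omega(z)$, for all feasible $(z,y)$ with $r\le\|z\|_\infty\le\Delta$ (Theorem 1).
- If $f$ has a quadratic minorant, then near every $z$, beating $f^{[j]}(z)-\varepsilon\omega(z)$ takes $e^{\Omega(\varepsilon^2j)}-O(n)$ queries to $g$ (Theorem 2). This covers the method of [24] with any parameters and any restarts.
- For $j$ proportional to $n$, the same gap is produced by a reduction from 3-SAT to instances with explicit linear constraints (Theorem 3).
- Let $f_1=\|\cdot\|_1$ and let $f\ge0$ be independent of the dimension. Then the envelopes give the exact exponent of the query complexity. Under the strong exponential time hypothesis (SETH), they also give the exact exponent of the running time on instances with few constraints (Theorem 4).

For general pairs, the exponents in the first two results differ by a factor of order $\log n$ when $\varepsilon$ is fixed. All results concern the worst case, and the method is not proposed as a practical solver.

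Several ingredients come from earlier work. Guessing the sums $S_k$ on a geometric grid is a known device for symmetric norms [2, 8]. Convex hulls of symmetric sets are described through majorization in [15], and enumeration of a few coordinates underlies the approximation schemes of [5]. Hiding a vertex outside a convex body is a classical lower bound argument [7], and the body we use is a zonoid trimmed region [16]. The closest conceptual precedent is the symmetry gap in submodular maximization, which gives both query lower bounds [25] and computational hardness [10]. Our reductions use label cover [3, 20], the leftover hash computation [13], local distributions in the style of [21], and polynomial encodings to create a gap under SETH, as in [1]. To our knowledge, the description of the complexity of (1)–(2) by the envelopes (3) is new.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $h_C$ for the support function of a set $C$. The nonincreasing rearrangement of $(|x_1|,\dots,|x_n|)$ is $x^\downarrow$, and $x$ is *sorted* if $x=x^\downarrow$.

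The vector $S(x)=(S_1(x),\dots,S_n(x))$ is the *profile* of $x$. Profiles are compared coordinatewise. With $S_0=0$, they are exactly the nondecreasing concave sequences starting at $0$. In particular, $S_k(x)/k$ is nonincreasing in $k$. The map $S$ is additive on sorted vectors, and

$$S_k(x)=\min_{\theta\ge0}\Big\{k\theta+\sum_i(|x_i|-\theta)_+\Big\},\tag{4}$$

with the minimum attained at $\theta=x_k^\downarrow$. We say that $x$ is *$\delta$-close* to $z$ if $|S_k(x)-S_k(z)|\le\delta S_k(z)$ for all $k$.

The first lemma is classical [17].

**Lemma 1** *If $S(x)\le S(z)$, then $x$ is a convex combination of signed permutations of $z$. Hence $\varphi(x)\le\varphi(z)$ for every symmetric convex function $\varphi$.*

*Proof* The convex hull of the signed permutations of $z$ has support function $\xi\mapsto\sum_k(\xi_k^\downarrow-\xi_{k+1}^\downarrow)S_k(z)$, where $\xi^\downarrow_{n+1}=0$. This dominates the same expression for $x$, and therefore dominates $\langle\xi,x\rangle$. □

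We use Bernstein's inequality in the following form.

**Lemma 2** *Let $a,V>0$ and $\delta\in(0,1]$. Let $X_i$ be finitely many independent random variables with $|X_i|\le a$ and $\sum_i\mathbb EX_i^2\le aV$. Put $W=\sum_i(X_i-\mathbb EX_i)$ and $s=\delta/(2a)$. Then*

$$\mathbb Ee^{\pm sW}\le e^{\delta^2V/(4a)},\qquad\mathbb P(\pm W>\delta V)\le e^{-\delta^2V/(4a)}.$$

*Proof* Use $e^u\le1+u+u^2$ for $|u|\le1$, independence, and Markov's inequality. □

**Definition 1** For $0\le j\le n$, let $E_j(z)$ be the compact set of all $x$ with $S(x)\le S(z)$ and $S_k(x)=S_k(z)$ for $k\le j$. The *$j$th envelope* of $f$ is $f^{[j]}(z)=\max_{x\in E_j(z)}f(x)$.

The envelopes do not depend on the decomposition (2). If $f$ is convex, they all equal $f$ by Lemma 1.

**Definition 2** A *method* knows $f_1,f_2,A,B,b$, may use randomness and unlimited computation, and returns a feasible point. It accesses $g$ through *queries*. A query is a proper closed convex function $\psi$. The oracle answers with a minimizer $y$ of $g+\psi$ of its own choice, together with $g(y)$ and, when it exists, $\nabla g(y)$.

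A *distance instance* has $A=I$, $B=-I$, $b=0$ and $g=\frac M2\operatorname{dist}^2(\cdot,C)$, for a polytope $C$ and some $M>0$.

On a distance instance every query has an answer. Moreover, $\nabla g$ is Lipschitz and $B$ is surjective, as required in [24]; we impose no bound on $M$. A gradient evaluation of $g$, a proximal step on $g$ and the $y$-update of a Bregman ADMM each count as one query.

Finally, we recall two statements from complexity theory. The first is the hardness of label cover.

**Lemma 3** ([3, 20]) *For every $\eta>0$ there are a finite set $\Sigma$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula to a bipartite graph on $U\cup W$, regular on $U$, with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,w)$. A labeling $\lambda:U\cup W\to\Sigma$ satisfies $e$ if $\pi_e(\lambda_u)=\lambda_w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\eta$ of them.*

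The second is SETH [14], the hypothesis that for every $\eta>0$ there is $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

## 3 Profile enumeration method

We work under the following assumption. Part (b) is used only for query lower bounds.

**Assumption 1**

(a) $f_1,f_2:\mathbb R^n\to\mathbb R$ are symmetric and convex, and $f_1(0)=f_2(0)=0$.

(b) There is $c>0$ such that $f(x)\ge-c(1+\|x\|^2)$ for all $x$.

Part (a) implies $f_1,f_2\ge0$. Recall that $\omega(z)=f_1(2z)+f_2(2z)$.

The method guesses the profile of a good solution approximately. It also guesses the positions and signs of its $j$ largest entries.

---

**Algorithm 1** Profile enumeration method

**Input:** $j\in\{0,\dots,n\}$, $\varepsilon\in(0,1]$ and $0<r\le\Delta$. Put $\beta=\sqrt{1+\varepsilon/2}$, $D=\lceil\log_\beta n\rceil$ and $k_l=\min\{n,\lfloor\beta^l\rfloor\}$ for $0\le l\le D$. For $k\in[n]$, let $l(k)$ be the least $l$ with $k_l\ge k$.

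**For** all distinct $i_1,\dots,i_j\in[n]$, all signs $s_1,\dots,s_j\in\{\pm1\}$, and all integers $e_0\le\dots\le e_D\le e_0+D$ with $0\le e_0\le\lceil\log_\beta(\Delta/r)\rceil$, **do**

**S1** Put $\sigma_k=r\beta^{e_{l(k)}}$ and
$$P=\Big\{x:\ S_k(x)\le\sigma_k\ \ (k\le n),\quad\sum_{t\le k}s_tx_{i_t}\ge\sigma_k/\beta^2\ \ (k\le j)\Big\}.$$

**S2** If it is feasible, solve the convex problem
$$\min_{x,y}\ g(y)\quad\text{s.t.}\quad Ax+By=b,\quad x\in P.\tag{5}$$

**end for**

**Output:** the computed pair $(\hat x,\hat y)$ with the least value of $f(x)+g(y)$.

---

**Remark 1** (i) By (4), $P$ is a polytope with a linear programming description of polynomial size. Each subproblem (5) is one query.

(ii) We assume that the feasible subproblems attain their minima. If they are solved only within an additive error, that error is added to the bound in Theorem 1.

(iii) The subproblems do not depend on $f$, which is used only to select the output. No rank condition on $A$ or $B$ is needed.

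## 4 Complexity analysis

We begin with two lemmas showing that $f$ is stable under small changes of the profile.

**Lemma 4** *Suppose that Assumption 1(a) holds, $0\le\delta\le1/2$, $S(x)\le S(z)$, and $|S_k(u)-S_k(x)|\le\delta S_k(z)$ for all $k$. Then $|f(u)-f(x)|\le2\delta\omega(z)$.*

*Proof* We may assume that $u,x,z$ are sorted. Let $(v,w)$ be either $(u,x)$ or $(x,u)$. Then $S(v)\le S(w+\delta z)$ and $S(w+z/2)\le S(2z)$. By Lemma 1 and convexity, for $i=1,2$,

$$f_i(v)\le f_i(w+\delta z)\le(1-2\delta)f_i(w)+2\delta f_i(w+z/2)\le f_i(w)+2\delta f_i(2z).$$

Hence $|f_i(u)-f_i(x)|\le2\delta f_i(2z)$. Adding the two bounds gives the claim. □

**Lemma 5** *Suppose that Assumption 1(a) holds and $0\le\delta\le1/2$. If $S(x)\le(1+\delta)S(z)$, and $S_k(x)\ge S_k(z)/(1+\delta)$ for $k\le j$, then $f(x)\le f^{[j]}(z)+2\delta\omega(z)$.*

*Proof* The sequence $\min\{S_k(z),(1+\delta)S_k(x)\}$ is concave and nondecreasing, and vanishes at $k=0$. So it is the profile of a vector $x'$, and $x'\in E_j(z)$. Whichever term attains the minimum, $|S_k(x)-S_k(x')|\le\delta S_k(z)$. Lemma 4 gives $f(x)\le f(x')+2\delta\omega(z)$. □

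**Theorem 1** *Suppose that Assumption 1(a) holds. Algorithm 1 solves at most*

$$4(2n)^jn^{7/\varepsilon}\big(2+5\varepsilon^{-1}\ln(\Delta/r)\big)$$

*convex subproblems. For every feasible $(z,y)$ with $r\le\|z\|_\infty\le\Delta$, its output satisfies*

$$f(\hat x)+g(\hat y)\le f^{[j]}(z)+g(y)+\varepsilon\omega(z).$$

*Proof* We have $\ln\beta\ge\varepsilon/5$. For each $e_0$ there are $\binom{2D}{D}\le4^D\le4n^{7/\varepsilon}$ choices of $e_1,\dots,e_D$. This gives the count.

Given $z$, let $i_1,\dots,i_j$ be the positions of its $j$ largest absolute values, in order, and let $s_1,\dots,s_j$ be the corresponding signs. Take $e_l=\lceil\log_\beta(S_{k_l}(z)/r)\rceil$. This choice is enumerated, because $r\le S_1(z)\le\Delta$ and $S_n(z)\le nS_1(z)$.

Since $k\le k_{l(k)}\le\beta k$ and $S_k(z)/k$ is nonincreasing,

$$S_k(z)\le\sigma_k\le\beta^2S_k(z)\qquad(k\in[n]).$$

Thus $z\in P$, and the optimal value of (5) is at most $g(y)$. Every $x\in P$ satisfies the hypotheses of Lemma 5 with $\delta=\beta^2-1=\varepsilon/2$, so $f(x)\le f^{[j]}(z)+\varepsilon\omega(z)$. □

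We turn to lower bounds. The next lemma says that a random point is hard to find if no single hyperplane is likely to separate it from a fixed polytope.

**Lemma 6** *Suppose that Assumption 1 holds. Let $C$ be a polytope, let $\gamma<\min_Cf$, and let $Z$ be a finitely supported random vector with*

$$\mathbb P\big(\langle\xi,Z\rangle>h_C(\xi)\big)\le\tau\qquad\text{for all }\xi\in\mathbb R^n.\tag{6}$$

*For large $M$, the distance instances $g_Z=\frac M2\operatorname{dist}^2(\cdot,\operatorname{conv}(C\cup\{Z\}))$ have oracles with the following property. Every method making at most $Q$ queries returns a point of value at most $\gamma$ with probability at most $(Q+1)\tau$.*

*Proof* Put $g_0=\frac M2\operatorname{dist}^2(\cdot,C)$. By continuity, $f>\gamma$ on a neighborhood of $C$. Together with Assumption 1(b), this gives $f+g_0>\gamma$ everywhere once $M$ is large. Fix an oracle for $g_0$. Let the oracle for $g_Z$ return the same point whenever that point is a valid answer.

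Fix the random choices of the method and run it on $g_0$. The answers and the output are at most $Q+1$ points $y_k$, which do not depend on $Z$. Let $p_k$ be the projection of $y_k$ onto $C$, and put $\xi_k=\nabla g_0(y_k)=M(y_k-p_k)$. By (6), with probability at least $1-(Q+1)\tau$,

$$\langle\xi_k,Z\rangle\le h_C(\xi_k)=\langle\xi_k,p_k\rangle\qquad\text{for all }k.$$

On this event, $p_k$ is also the projection of $y_k$ onto $\operatorname{conv}(C\cup\{Z\})$. So $g_Z$ and $g_0$ have the same value and gradient at each $y_k$, and the optimality condition $-\xi_k\in\partial\psi(y_k)$ of each query remains valid. The run on $g_Z$ therefore coincides with the run on $g_0$, and its output has value greater than $\gamma$. □

To apply this lemma, we write a point of $E_j(z)$ as the mean of a random vector with independent entries.

**Lemma 7** *Let $z$ and $x\in E_j(z)$ be sorted, with $j\ge1$. There are independent random pairs $(s_i,\pi_i)\in\{\pm1\}\times[n]$ such that $Z_i=s_iz_{\pi_i}$ has the following properties.*

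(i) *The matrix $(\mathbb P(\pi_i=l))_{i,l}$ is doubly stochastic, and $\mathbb EZ=x$.*

(ii) *$(s_i,\pi_i)=(1,i)$ for $i\le j$, and $|Z_i|\le z_j$ for $i>j$.*

*For rational $x$ and $z$, such laws can be computed in polynomial time.*

*Proof* The first $j$ entries of $x$ and $z$ agree. Apply Lemma 1 to the remaining entries. It gives a random signed permutation that fixes the first $j$ coordinates and maps $z$ to a vector with mean $x$. Take independent pairs with the same one-coordinate laws. The requirements on these laws form a linear system of polynomial size. □

We can now show that the envelope in Theorem 1 is the right one at every point.

**Theorem 2** *Suppose that Assumption 1 holds. Let $j\ge1$, $\varepsilon\in(0,1]$, and let $z\in\mathbb R^n$ satisfy $f^{[j]}(z)>f(z)$. There is a random distance instance with the following property. For every method making at most $Q$ queries, with probability at least*

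$$1-(Q+3n+1)\,e^{-\varepsilon^2j/64},$$

*both of the following hold.*

(i) *Some $Z$ that is $\varepsilon/2$-close to $z$ satisfies $g(Z)=0$. In particular, the optimal value is at most $f(z)+\varepsilon\omega(z)$.*

(ii) *The returned point has value greater than $f^{[j]}(z)-\varepsilon\omega(z)$.*

*Proof* We may assume that $z$ is sorted. Choose a sorted $x\in E_j(z)$ with $f(x)=f^{[j]}(z)$, and take $Z$ from Lemma 7. Put

$$a=z_j,\qquad\delta=\varepsilon/4,\qquad\tau=e^{-\delta^2j/4}.$$

Since $f(x)>f(z)$, we have $a>0$ and $\omega(z)>0$. Note that $S_k(z)\ge ja$ for $k\ge j$. In each use of Lemma 2 below, the terms with $i\le j$ are constant, and the lemma is applied to the others.

*Step 1: $Z$ is close to $z$.* For $k\le j$ we have $S_k(Z)=S_k(z)$. Fix $k>j$ and let $I=\{i:\pi_i\le k\}$. By double stochasticity, the three sums

$$kz_k+\sum_i(|Z_i|-z_k)_+,\qquad\sum_{i\in I}|Z_i|,\qquad|I|$$

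have means $S_k(z)$, $S_k(z)$ and $k$. Their random terms are independent and lie in $[0,a]$, $[0,a]$ and $[0,1]$, respectively. Apply Lemma 2 with $V=S_k(z)$ to the first two sums, and with $(1,k)$ in place of $(a,V)$ to the third. Except with probability $3\tau$, the first sum is at most $(1+\delta)S_k(z)$, the second is at least $(1-\delta)S_k(z)$, and the third is at most $(1+\delta)k$.

The first sum bounds $S_k(Z)$ from above, by (4). Keeping at most $k$ largest terms of the second sum bounds $S_k(Z)$ from below. Hence

$$(1-2\delta)S_k(z)\le\frac{1-\delta}{1+\delta}S_k(z)\le S_k(Z)\le(1+\delta)S_k(z).$$

So $Z$ is $\varepsilon/2$-close to $z$, except with probability $3n\tau$. In that case Lemma 4 gives $f(Z)\le f(z)+\varepsilon\omega(z)$.

*Step 2: a polytope that hides $Z$.* Let

$$C=\{\mathbb E[wZ]:\ 0\le w\le1/\tau,\ \mathbb Ew=1\},$$

where $w$ ranges over the random variables on our finite probability space. Suppose that the event in (6) had probability greater than $\tau$. Taking $w$ to be its normalized indicator would give $u\in C$ with $\langle\xi,u\rangle>h_C(\xi)$, which is impossible. So (6) holds.

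*Step 3: $f$ is large on $C$.* Let $u=\mathbb E[wZ]\in C$. Its first $j$ entries are those of $z$, and the others are at most $a$ in absolute value. Hence $S_k(u)=S_k(x)$ for $k\le j$.

Let $k>j$, put $V=S_k(z)$, and let $\xi\in\{0,\pm1\}^n$ have $k$ nonzero entries. Double stochasticity gives $\sum_i|\xi_i|\,\mathbb E|Z_i|\le V$. Therefore $\sum_{i>j}\mathbb E(\xi_iZ_i)^2\le aV$. With $s=\delta/(2a)$, Jensen's inequality and Lemma 2 yield

$$e^{s\langle\xi,u-x\rangle}\le\mathbb E\big[we^{s\langle\xi,Z-x\rangle}\big]\le\tau^{-1}e^{\delta^2V/(4a)}\le e^{s\delta V},$$

where the last step uses $j\le V/a$. Maximizing over $\xi$ gives

$$|S_k(u)-S_k(x)|\le S_k(u-x)\le\delta S_k(z).$$

By Lemma 4, $f\ge f^{[j]}(z)-\frac\varepsilon2\omega(z)$ on $C$.

Apply Lemma 6 with $\gamma=f^{[j]}(z)-\varepsilon\omega(z)$. Since $g_Z(Z)=0$, combining it with Step 1 proves the theorem. □

**Remark 2** The two theorems meet on the same instances. Let $\varepsilon\le1/3$ and $r\le\|z\|_\infty\le\Delta$, and suppose that (i) holds. Make the guess in the proof of Theorem 1 for $Z$, and apply Lemma 5 to $z$ with $1+\delta=(1+\varepsilon/2)/(1-\varepsilon/2)$. This shows that Algorithm 1, run at any level $j'$, returns a value at most $f^{[j']}(z)+3\varepsilon\omega(z)$.

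A method that reads explicit data is not bound by Theorem 2. The next result shows that the same gap persists for explicit data when $j$ is proportional to $n$.

**Theorem 3** *Fix $\alpha,\varepsilon\in(0,1]$. There are a constant $c$ and a polynomial-time reduction with the following property. Its input consists of a 3-CNF formula $\Phi$ of length $|\Phi|\ge2$, integers $n\ge|\Phi|^c$ and $j\in[\alpha n,n]$, and rational vectors $z\in\mathbb R^n$ and $x\in E_j(z)$. Its output is an instance of (1) in which $A,B,b$ are rational and $g$ is the indicator function of the nonnegative orthant. For every $f$ satisfying Assumption 1(a), the following hold.*

(i) *If $\Phi$ is satisfiable, some feasible point has its first block $\varepsilon/2$-close to $z$, and has value at most $f(z)+\varepsilon\omega(z)$.*

(ii) *If $\Phi$ is unsatisfiable, every feasible point has value at least $f(x)-\varepsilon\omega(z)$.*

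*Proof* We may assume that $z$ and $x$ are sorted. We denote the first block of variables by $X$. Put $a=z_j$ and $q=\lceil8/(\alpha\varepsilon)\rceil$. If $a=0$, then $x=z$ and the constraint $X=z$ suffices. So let $a>0$.

*Discretization.* Take the laws of Lemma 7. For $i>j$, let $F_i:(0,1]\to[-a,a]$ be the quantile function of $Z_i$. For $v\in[q]$, let $\varphi_i(v)$ be $F_i(v/q)$ rounded toward zero to a multiple of $a/q$. Since $F_i$ is monotone,

$$\int_0^1|F_i(t)-\varphi_i(\lceil qt\rceil)|\,dt\le3a/q.\tag{7}$$

We call the function $\varphi_i$ the type of $i$. There are at most $(2q+1)^q$ types.

*The instance.* Apply Lemma 3 with $\eta=q^{-2}$. Let $H$ be the set of all maps $\chi:\Sigma\to[q]$. Split the coordinates $i>j$ of each type into groups of size $|U||H|$, and index each group by the pairs $(u,\chi)\in U\times H$. If $c$ is large enough, at most $n/q$ coordinates are left over.

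The variable $y$ consists of one probability distribution on $\Sigma$ for each vertex. For each edge $e=(u,w)$, we require that $\mu_w$ be the image of $\mu_u$ under $\pi_e$. For a grouped coordinate $i$ with index $(u,\chi)$, we impose

$$X_i=\sum_{\lambda\in\Sigma}\mu_u(\lambda)\,\varphi_i(\chi(\lambda)).$$

For all other coordinates, we impose $X_i=x_i$.

Every feasible $X$ has $X_i=z_i$ for $i\le j$ and $|X_i|\le a$ for $i>j$. So $S_k(X)=S_k(z)=S_k(x)$ for $k\le j$. For $k>j$ we have $S_k(z)\ge\alpha na$, and hence

$$4an/q\le\tfrac\varepsilon2S_k(z).\tag{8}$$

*Proof of (i).* Take the point masses of a labeling that satisfies all edges. Within each group, $\chi(\lambda_u)$ takes every value in $[q]$ equally often. By (7) and double stochasticity, for every $\theta\ge0$,

$$\Big|\sum_i(|X_i|-\theta)_+-\sum_i(z_i-\theta)_+\Big|\le n\cdot\frac{3a}q+\frac nq\cdot a.$$

The last term accounts for the leftover coordinates. By (4) and (8), $X$ is $\varepsilon/2$-close to $z$, and Lemma 4 applies.

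*Proof of (ii).* Take any feasible point, and draw the label of each vertex independently from its distribution. An edge $(u,w)$ is satisfied with probability $\|\mu_w\|^2\ge\|\mu_u\|^2$. By regularity, the average of $\|\mu_u\|^2$ over $U$ is at most $q^{-2}$.

Consider a group of type $\varphi$, and let $\bar\varphi$ be the average of $\varphi$ over $[q]$. For fixed $u$ and uniformly random $\chi$, the values $\varphi(\chi(\lambda))$ are independent. The corresponding coordinate of $X$ thus has mean $\bar\varphi$ and variance at most $a^2\|\mu_u\|^2$. So the average of $|X_i-\bar\varphi|$ over the group is at most $a/q$.

By (7), $|\bar\varphi-x_i|\le3a/q$ for each $i$ in the group. Therefore $\|X-x\|_1\le4an/q$. Now (8) and Lemma 4 give $f(X)\ge f(x)-\varepsilon\omega(z)$. □

Suppose that, for a family of objectives, rational vectors $z$ and $x$ with $f(x)=f^{[j]}(z)>f(z)+2\varepsilon\omega(z)$ and $j\ge\alpha n$ can be computed in time polynomial in $n$. By Theorem 3, it is then NP-hard to distinguish the optimal values $f(z)+\varepsilon\omega(z)$ and $f^{[j]}(z)-\varepsilon\omega(z)$.

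We next remove both the tolerance and the logarithmic loss for sparsity-promoting penalties. A similar class is studied from the viewpoint of sparse recovery in [23].

**Assumption 2** $f_1=\|\cdot\|_1$, and $f_2$ is the restriction to $\mathbb R^n$ of a fixed symmetric convex function on finitely supported sequences, with $0\le f_2\le\|\cdot\|_1$.

This implies Assumption 1 in every dimension. On the nonnegative orthant, $f$ is concave and nonnegative, and hence nondecreasing in each coordinate. For sorted $z$, put

$$m_j=\sum_{i>j}z_i,\qquad z^{(j,L)}=\Big(z_1,\dots,z_j,\underbrace{\tfrac{m_j}L,\dots,\tfrac{m_j}L}_{L\text{ entries}}\Big).$$

**Lemma 8** *Suppose that Assumption 2 holds, $z\in\mathbb R^n$ is sorted, and $j<n$. Then $f^{[j]}(z)=f(z^{(j,n-j)})$. Moreover, $f(x)\le f^{[j]}(z)$ whenever, for some distinct $i_1,\dots,i_j$,*

$$|x_{i_t}|\le z_t\quad(t\le j),\qquad\sum_{i\notin\{i_1,\dots,i_j\}}|x_i|\le m_j.\tag{9}$$

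*Proof* Let $x$ satisfy (9). Replace its entries by their absolute values, increase them until (9) holds with equality, and average the remaining $n-j$ entries. By symmetry, monotonicity and concavity, $f$ does not decrease. So $f(x)\le f(z^{(j,n-j)})$. Every point of $E_j(z)$ satisfies (9) for suitable indices, and $z^{(j,n-j)}\in E_j(z)$. □

For fixed $z$ padded with zeros, $f^{[j]}(z)$ is nondecreasing in $n$ and at most $\|z\|_1$. We denote its limit by $f_\infty^{[j]}(z)$.

A *standard-form instance* is

$$\min\ f(x)\quad\text{s.t.}\quad Ax+By=b,\quad x\ge0,\quad y\ge0,$$

with rational data and $\dim y\le n$. It is a case of (1), obtained by including a copy of $x$ in the second block. We let $\ell$ be the largest of the number of rows of $A$, the bit lengths of the entries, and $\log n$.

**Theorem 4** *Suppose that Assumption 2 holds. Fix a sorted, finitely supported $z$ and a number $\gamma$ with $f(z)\le\gamma<f^{[0]}_\infty(z)$. Let $j\ge1$ be the least index with $f_\infty^{[j]}(z)\le\gamma$. The following hold as $n\to\infty$.*

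(i) *Consider the instances that have a feasible $(x,y)$ with $x^\downarrow=z$ and $g(y)=0$. A point of value at most $\gamma$ can be found with $n^j$ queries. Finding one with probability at least $1/2$ requires $\Omega(n^j)$ queries, even on distance instances.*

(ii) *Let $z$ be rational. Consider the task of distinguishing standard-form instances in which a permutation of $z$ is feasible from those in which every feasible point has value greater than $\gamma$. It can be solved in time $n^{j+1}\ell^{O(1)}$. Under SETH, it cannot be solved in time $n^{j+1-\eta}\ell^{O(1)}$ for any $\eta>0$.*

*Proof* For each of the at most $n^j$ tuples $(i_1,\dots,i_j)$, minimize $g$ subject to the linear constraints and (9). For the right tuple, the result has $g\le0$, and it has $f\le\gamma$ by Lemma 8. This gives the upper bound in (i).

In (ii), it suffices to test whether one of these systems is feasible. The Farkas alternative of each system has $O(\ell)$ variables and $O(n)$ inequalities. The ellipsoid method decides it in time $n\ell^{O(1)}$ [12, Chap. 6].

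For the lower bounds, let $K$ be the number of nonzero entries of $z$. Then $j\le K$, because $f_\infty^{[K]}(z)=f(z)$. By the minimality of $j$, we can fix $L\ge K$ such that

$$p=z^{(j-1,L)}\quad\text{satisfies}\quad f(p)>\gamma.\tag{10}$$

The vector $p$ is sorted and has $T=j-1+L$ nonzero entries. Let $C$ be the convex hull of its permutations in $\mathbb R^n$. By concavity, $f\ge f(p)$ on $C$.

Let $Z$ be a uniformly random permutation of $z$ in $\mathbb R^n$. Given $\xi$, order the coordinates so that $\xi_1\ge\dots\ge\xi_n$. Suppose that at most $j-1$ of the first $T$ entries of $Z$ are nonzero. Then $\sum_{i\le k}Z_i\le\sum_{i\le k}p_i$ for every $k$, with equality for $k=n$. Summation by parts gives $\langle\xi,Z\rangle\le\langle\xi,p\rangle\le h_C(\xi)$.

Hence (6) holds with $\tau=\binom Kj(T/n)^j$, and Lemma 6 completes the proof of (i). The lower bound in (ii) is proved in the Appendix. □

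## 5 Applications

### 5.1 Sparsity-promoting penalties

Under Assumption 2, let $\rho_j\in[1,\infty]$ be the least constant with $f_\infty^{[j]}\le\rho_jf$, where $\rho_j=\infty$ if there is no finite one. We say that a method has *ratio* $\rho$ if its output has value at most $\rho f(z)+g(y)$ for every feasible $(z,y)$.

**Proposition 1** *Suppose that Assumption 2 holds.*

(i) *Let $\rho_j<\infty$, $j<n$, $\varepsilon>0$ and $0<r\le\Delta$. Then $n^j(2+\log_{1+\varepsilon}(\Delta/r))^{j+1}$ queries give a value at most $(1+\varepsilon)\rho_jf(z)+g(y)+(j+1)r$, for every feasible $(z,y)$ with $\|z\|_1\le\Delta$.*

(ii) *A fixed ratio $\rho\in[1,\rho_j)$ requires $\Omega(n^{j+1})$ queries. Under SETH, the optimal value of standard-form instances cannot be approximated within the factor $\rho$ in time $n^{j+2-\eta}\ell^{O(1)}$ for any $\eta>0$.*

(iii) *If $f_2$ is positively homogeneous, then $\rho_j\to1$.*

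(iv) *Let $f(x)=\sum_i\phi(|x_i|)$ with $\phi'(0+)=1$, and put $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$. Then $\rho_j=1/\phi_\infty$ for every $j$, and approximating the optimal value within any smaller constant factor is NP-hard.*

*Proof* (i) Enumerate the indices in (9), and let each of its $j+1$ bounds range over the grid $r,r(1+\varepsilon),\dots$, up to the first value that is at least $\Delta$. Rounding a bound $t$ up to the grid gives at most $(1+\varepsilon)t+r$. For $u,v\ge0$ we have $f((1+\varepsilon)u+v)\le(1+\varepsilon)f(u)+\|v\|_1$, by the monotonicity of $f_2$ and the concavity of $f$. The argument of Lemma 8 now gives the claim.

(ii) Choose $z$ and $L$ with $\rho f(z)<f(z^{(j,L)})$ and $L$ at least the support size of $z$. By continuity, $z$ can be taken rational. Apply Theorem 4 with $\gamma=\rho f(z)$. The index defined there is at least $j+1$.

(iii) Let $\mathcal A$ be the set of nondecreasing sequences $a\in[0,1]^{\mathbb N}$ such that $f(x)\le\sum_ia_i|x_i|$ for all finitely supported $x$. It is compact in the product topology. Every sorted $z\in\mathbb R^n$ satisfies $f(z)=\sum_ia_iz_i$ for some $a\in\mathcal A$: take $\xi\in\partial f_2(z)$, and put $a_i=1-\xi_i^\downarrow$ for $i\le n$ and $a_i=1$ for $i>n$.

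Fix $\varepsilon>0$. For $a\in\mathcal A$, let $a_\infty=\lim_ia_i$ and choose $j_a$ with $a_\infty\le(1+\varepsilon)a_{j_a}$. The set

$$V_a=\{a'\in\mathcal A:\ a_i\le(1+\varepsilon)a_i'\text{ for }i\le j_a\}$$

is a neighborhood of $a$ in $\mathcal A$. If $z$ is sorted and $f(z)=\sum_ia'_iz_i$ with $a'\in V_a$, then

$$f_\infty^{[j_a]}(z)\le\sum_{i\le j_a}a_iz_i+a_\infty\sum_{i>j_a}z_i\le(1+\varepsilon)^2f(z).$$

Finitely many sets $V_a$ cover $\mathcal A$. So $\rho_j\le(1+\varepsilon)^2$ for all large $j$.

(iv) Here $f_\infty^{[j]}(z)=\sum_{i\le j}\phi(z_i)+m_j\le\|z\|_1$, and $f(z)\ge\phi_\infty\|z\|_1$. Long vectors with large equal entries show that $\rho_j=1/\phi_\infty$.

For hardness, fix rationals $t>0$ and $\theta\in(0,1)$, and take $n$ such that $\theta n$ and $\theta^2n$ are integers. Let $z$ have $\theta n$ entries equal to $t$ and the rest zero. Put $j=\theta^2n$ and $x=z^{(j,n-j)}$, whose last entries equal $u=\theta t/(1+\theta)$. Since $\omega(z)\le4\theta nt$, Theorem 3 gives a gap of at least

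$$\frac{(1-\theta)\phi(u)/u-4\varepsilon}{\phi(t)/t+4\varepsilon}.$$

Let $\theta,\varepsilon\to0$, and then $t\to\infty$. □

Thus, up to the additive term in (i), every homogeneous penalty in this class can be approximated within any factor greater than $1$ by polynomially many convex subproblems. For separable penalties, unless P = NP, no polynomial-time algorithm improves on the ratio obtained by replacing $f$ with $\|\cdot\|_1$. For SCAD, MCP and capped $l_1$, no finite ratio is possible.

The total variation and least squares models of [24] are on the tractable side. After rescaling $g$, both have $f=\|\cdot\|_1-\|\cdot\|$, and $f_\infty^{[j]}(z)=\|z\|_1-\|(z_1,\dots,z_j)\|$ for sorted $z$. For $j\ge1$ we have $\|z\|-\|(z_1,\dots,z_j)\|\le m_j/(2\sqrt j)$ and $f_\infty^{[j]}(z)\ge m_j$. Hence $\rho_j\le1+1/(2\sqrt j-1)$.

### 5.2 A penalty promoting constant modulus

The function $f(x)=\|x\|-\|x\|_1/\sqrt n$ is nonnegative and vanishes exactly when all $|x_i|$ are equal. It satisfies Assumption 1 but not Assumption 2.

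Let $n$ be an even square and $z=(1,\dots,1)/\sqrt n$. For $x\in E_0(z)$ and $\theta=\|x\|_1/\sqrt n$, we have $f(x)\le\sqrt\theta-\theta\le1/4$. Equality holds when $n/4$ entries equal $1/\sqrt n$ and the others vanish. So $f(z)=0$, while $f^{[j]}(z)=1/4$ for all $j\le n/4$.

Consider minimizing $f$ over a polyhedron that contains a point $\varepsilon$-close to $z$, for a small fixed $\varepsilon$. As in Remark 2, Algorithm 1 with $j=0$ finds a value at most $1/4+O(\varepsilon)$ in polynomial time. By Theorem 3, guaranteeing any constant below $1/4$ is NP-hard. By Theorem 2, doing so on distance instances takes $e^{\Omega(n)}$ queries.

## Appendix

**Proof of the lower bound in Theorem 4(ii)**

Keep the constants $K,L,T$ and the vector $p$ from (10). Let $\Phi$ be a $\kappa$-CNF formula with $N$ variables and $N_c\ge1$ distinct nonempty clauses. For fixed $\kappa$, $N_c$ is polynomial in $N$.

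*Encoding.* Let $\mathbb F$ be the field whose order $q$ is the least power of two exceeding $2KLT^2N_cN$. Put $d=\lceil N/((j+1)\log_2q)\rceil\le N$. After adding dummy variables, write an assignment as $(w,v_*)$, where

$$w=(w_0,\dots,w_{j-1})\in(\mathbb F^d)^j,\qquad v_*\in\mathbb F^d.$$

Fix distinct $t_1,\dots,t_K\in\mathbb F$. For any $j$-tuple $u$ of scalars or vectors over $\mathbb F$, put $u(t)=\sum_{l<j}t^lu_l$. The values of $u$ at any $j$ of the points $t_i$ can be prescribed freely, and they determine $u$.

For $\theta\in\mathbb F$, define the linear map $H_\theta:\mathbb F^d\to\mathbb F$ by $H_\theta(v)=\sum_{l=1}^dv_l\theta^{l-1}$. Two distinct vectors have the same image for fewer than $d$ values of $\theta$.

For a clause $c$, let $D_c\subseteq[d]$ be the set of at most $\kappa$ positions at which its variables are stored. We write $v|_c$ for restriction to $D_c$. Whether $(w,v_*)$ satisfies $c$ depends only on $(w|_c,v_*|_c)$.

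*The instance.* The variables are the following probability distributions:

- $\mu_i$ on $\mathbb F^d$, for $i\in[K]$;
- $\nu_\theta$ on the pairs $(s,v_*)\in\mathbb F^j\times\mathbb F^d$, for $\theta\in\mathbb F$;
- $\nu_{\theta,c}$ on the triples $(s,u,u_*)\in\mathbb F^j\times(\mathbb F^{D_c})^j\times\mathbb F^{D_c}$ for which $(u,u_*)$ satisfies $c$, for each $\theta$ and $c$.

For all $\theta$, $c$ and $i$, we impose these linear constraints:

(a) the law of $(s(t_i),u(t_i))$ under $\nu_{\theta,c}$ equals the law of $(H_\theta(v),v|_c)$ under $\mu_i$;

(b) the law of $(s,u_*)$ under $\nu_{\theta,c}$ equals the law of $(s,v_*|_c)$ under $\nu_\theta$.

Put $x_{i,v}=z_i\mu_i(v)$, and let $y$ collect all $\nu_\theta$ and $\nu_{\theta,c}$. Pad $x$ with nonnegative coordinates whose sum is constrained to be zero, so that $\dim y\le n$. This is a standard-form instance with

$$n\le2^{N/(j+1)}N^{O(1)},\qquad\ell=N^{O(1)},\tag{11}$$

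and it can be constructed in time $nN^{O(1)}$.

*The satisfiable case.* Let $(w,v_*)$ satisfy $\Phi$, and put $s^\theta=(H_\theta(w_l))_{l<j}$. Take $\mu_i$, $\nu_\theta$ and $\nu_{\theta,c}$ to be the point masses at $w(t_i)$, $(s^\theta,v_*)$ and $(s^\theta,w|_c,v_*|_c)$. The constraints hold by the linearity of $H_\theta$, and $x$ is a permutation of $z$.

*The unsatisfiable case.* Take a feasible point. We claim that every set $I$ of at most $T$ pairs $(i,v)$ satisfies

$$\sum_{(i,v)\in I}\mu_i(v)\le j-1+1/L.\tag{12}$$

Suppose that (12) fails for some $I$. Define

$$\zeta(\theta)=\sum_{(i,v)\in I}\mu_i\{v'\ne v:\ H_\theta(v')=H_\theta(v)\}.$$

For uniformly random $\theta$, the mean of $\zeta(\theta)$ is at most $Td/q$. The probability that two distinct vectors occurring in $I$ have the same image is at most $T^2d/q<1/2$. By Markov's inequality, we can fix $\theta$ for which these images are distinct and $\zeta(\theta)\le2Td/q$.

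Say that $s\in\mathbb F^j$ *matches* $(i,v)\in I$ if $s(t_i)=H_\theta(v)$. Each $s$ matches at most one pair for each $i$, and so at most $K$ pairs in all. By (a) and (b), the expected number of matches under $\nu_\theta$ is at least the left side of (12). Hence, with $\nu_\theta$-probability at least $1/(KL)$, $s$ matches at least $j$ pairs.

For each such $s$, select $j$ matched pairs. Let $w^s$ be the unique tuple with $w^s(t_i)=v$ for each selected pair $(i,v)$. Every assignment $(w^s,v_*)$ violates some clause. So there is a clause $c$ for which the event

$$\mathcal E=\{s\text{ matches at least }j\text{ pairs, and }(w^s,v_*)\text{ violates }c\}$$

has $\nu_\theta$-probability at least $1/(KLN_c)$. This event depends only on $(s,v_*|_c)$. By (b), the corresponding event for $(s,u_*)$ has the same probability under $\nu_{\theta,c}$.

On that event we have $u\ne w^s|_c$, because $(u,u_*)$ satisfies $c$. Thus some selected pair $(i,v)$ has

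$$s(t_i)=H_\theta(v)\quad\text{and}\quad u(t_i)\ne v|_c.$$

By (a), the probability that this occurs for some pair in $I$ is at most $\zeta(\theta)$. Therefore $1/(KLN_c)\le2Td/q$, which contradicts the choice of $q$. This proves (12).

We now compare $x$ with $p$. Each $\mu_i$ has total mass $1$, so $S_k(x)\le S_k(z)=S_k(p)$ for $k\le j-1$. For $j\le k\le T$, (12) gives

$$S_k(x)\le S_{j-1}(z)+z_j/L\le S_j(p)\le S_k(p).$$

For $k>T$, we have $S_k(x)\le\|x\|_1=\|p\|_1=S_k(p)$. By Lemma 1, $f_2(x)\le f_2(p)$. Since $\|x\|_1=\|p\|_1$, it follows that $f(x)\ge f(p)>\gamma$.

*Conclusion.* Suppose that the task can be solved in time $n^{j+1-\eta}\ell^{O(1)}$, where we may assume $\eta\le1$. By (11), satisfiability of $\kappa$-CNF formulas can then be decided in time $2^{(1-\eta/(j+1))N}N^{O(1)}$ for every fixed $\kappa$. This contradicts SETH. □
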